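\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{proposition}{PROPOSITION}[section]

\begin{document}

\title{Neighborhood Tests for Means on Hilbert Manifolds and the Number of Points Needed per Contour}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The neighborhood test of Ellingson, Patrangenaru and Ruymgaart compares an extrinsic mean on a Hilbert manifold with one hypothesized point, and its limit theorem assumes that each observation is known completely. We prove the theorem for any compact set of hypothesized points and for curves evaluated at very few times. If the curves have $s$ bounded derivatives and their embedded images depend analytically on them, then $(1+\varepsilon)\log n/(2s\log\log n)$ exact values from each of $n$ curves yield a test statistic and a sample mean that are asymptotically equivalent to those of the complete data. We then turn to shapes of planar contours and show that the constant $1/(2s)$ cannot be lowered by any procedure. If all contours are evaluated at the same times, the number of points must be at least of order $n^{1/(2s+1)}$.
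\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much of each observation is needed for inference on the extrinsic mean of a distribution on a Hilbert manifold. Ellingson, Patrangenaru and Ruymgaart (2013) \cite{EPR} tested whether this mean lies within distance $\delta$ of a compact submanifold $M_0$. Their Theorem 2.2 gives a standard normal limit for the test statistic when $M_0$ is a point and the observations are complete. In computations they replace each contour by its values at $k$ stopping times, and in their Section 6.3 they leave the formal study of this step open.

We extend their theorem to every compact set $M_0$ and to curves known only at $k$ stopping times. For a sample of $n$ curves with $s$ bounded derivatives, the critical value of $k$ is
\begin{equation}\label{kstar}
k_n^*=\frac{\log n}{2s\log\log n}.
\end{equation}
If $\liminf k/k_n^*>1$, nothing is lost asymptotically, for any analytic embedding. If $\limsup k/k_n^*<1$, then already for shapes of planar contours there are alternatives that the complete data detect with probability tending to one and that no test based on $k$ points per contour can distinguish from the null hypothesis. For contours we also find the smallest detectable departure from the null hypothesis that $k$ points permit in the worst case: it is $(k!)^{-s}$, up to a factor exponential in $k$.

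We next review the related literature. Neighborhood hypotheses were used for regression functions by Munk and Dette (1998) \cite{MD} and for means in Hilbert spaces by Munk et al. (2008) \cite{MPPPR}. The asymptotic theory of extrinsic means in finite dimensions is developed in Bhattacharya and Patrangenaru (2005) \cite{BP}. Since \cite{EPR}, Aue et al. (2019) \cite{ADR} have tested for relevant differences between eigenfunctions, Dai (2022) \cite{Dai} has proved a central limit theorem on the Hilbert sphere, and Jaffe (2024) \cite{Jaffe} has studied Fr\'echet means in infinite dimensional metric spaces.

For discretely observed curves, the known thresholds for root-$n$ estimation of a mean are powers of $n$. Cai and Yuan (2011) \cite{CY} found the threshold $n^{1/(2s)}$ for a mean function. Chang and Hu (2026) \cite{CH} obtained it for curves with values in a manifold, and Kalogridis et al. (2026) \cite{KNC} gave a corresponding condition for robust location estimators. These papers allow measurement error. We assume exact values, as in \cite{EPR}, so the two settings are different. St\"ocker et al. (2022) \cite{SPSG} estimate Procrustes mean shapes of sparsely sampled curves by covariance smoothing. The closest result in spirit is that of Beyhum et al. (2026) \cite{BDPW}, who estimate average effects in panel models with a bias that decays exponentially in the number of periods. We know of no earlier sharp threshold for extrinsic means.

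Several of our tools come from Monte Carlo methods. Estimating a Taylor expansion with independent unbiased factors is established practice; see Koltchinskii and Li (2023) \cite{KL} and Chopin et al. (2024) \cite{CCS}. We select one term at random as in Rhee and Glynn (2015) \cite{RG}, and use a multilevel decomposition as in Heinrich (1998) \cite{Hein}. Successive correction of an approximate inverse goes back to Halton (1962) \cite{Hal}, and nearest neighbor control variates are studied by Leluc et al. (2023) \cite{LPSZ}. Our lower bounds combine the signed bumps of Bakhvalov (1959) \cite{Bak} with the classical parity example of limited independence. The new steps are a splitting of the interpolation error that gains a factor $k^{-s+o(1)}$ per evaluation, a recursion with factorially small bias, and the realization of the lower bounds by simple contours of constant speed.

Section 2 treats the test on a Hilbert manifold, and Section 3 shows that it can be computed from few stopping times. Section 4 sharpens this for shapes of contours, using uniformly distributed stopping times. Section 5 contains the lower bounds. We close with a discussion of the scope of the results.

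\section{Inference for extrinsic means from approximate observations}

Let $j:\mathcal M\to\mathbb H$ be an embedding of a Hilbert manifold in a separable real Hilbert space. Let $X$ be a random object on $\mathcal M$ with distribution $Q$ and $E\|j(X)\|^2<\infty$. Write $\mu$ and $\Sigma$ for the mean and covariance operator of $j(X)$. The extrinsic mean $\mu_E$ is given by $j(\mu_E)=P_j(\mu)$, where $P_j(y)$ is the point of $j(\mathcal M)$ nearest to $y$.

\subsection{Proxies and the extrinsic sample mean}

\begin{definition}
$Q$ is \emph{smoothly nonfocal} if $P_j$ is uniquely defined and continuously differentiable on a ball about $\mu$.
\end{definition}

This property is used tacitly in Theorem 2.2 of \cite{EPR}, where the variance estimate contains the differential of $P_j$ at the sample mean.

We allow the distribution to vary with $n$. The notation $Q_n\to Q$ means weak convergence together with convergence of $\int\|j\|^2dQ_n$ to $\int\|j\|^2dQ$. Let $X_{n1},\dots,X_{nn}$ be i.i.d. from $Q_n$, and put
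\[
\mu_n=Ej(X_{n1}),\qquad Z_n=n^{-1/2}\sum_{i=1}^n\{j(X_{ni})-\mu_n\}.
\]

\begin{definition}\label{d:proxy}
Random vectors $Y_{ni}\in\mathbb H$ are \emph{proxies} if the pairs $(X_{ni},Y_{ni})$, $i\le n$, are i.i.d. and
\[
\|EY_{n1}-\mu_n\|=o(n^{-1/2}),\qquad E\|Y_{n1}-j(X_{n1})\|^2\to0 .
\]
\end{definition}

The complete data $j(X_{ni})$ are proxies. In general, proxies need not lie on $j(\mathcal M)$. We denote their sample mean and sample covariance operator by $\bar Y$ and $\hat\Sigma$.

\begin{proposition}\label{p:clt}
Let $Q_n\to Q$, with $Q$ smoothly nonfocal. Then $Z_n\to_d\mathcal G\sim N(0,\Sigma)$. For any proxies, $\|\hat\Sigma-\Sigma\|=o_P(1)$ and
\[
\sqrt n(\bar Y-\mu_n)=Z_n+o_P(1),\qquad
\sqrt n\{P_j(\bar Y)-P_j(\mu_n)\}=d_\mu P_j(Z_n)+o_P(1).
\]
\end{proposition}

\begin{proof}
By Skorokhod's representation and convergence of the second moments, we can adjoin objects $X'_{ni}$ with distribution $Q$ so that the triples are i.i.d. and $E\|j(X_{ni})-j(X'_{ni})\|^2\to0$. Then $Z_n$ differs from $n^{-1/2}\sum_i\{j(X'_{ni})-\mu\}$ by $o(1)$ in mean square, and the central limit theorem in $\mathbb H$ applies. Also $n^{-1}\sum_i\|Y_{ni}-j(X'_{ni})\|^2=o_P(1)$, so the Cauchy--Schwarz inequality and the law of large numbers give the claim on $\hat\Sigma$. Next,
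\[
E\|\sqrt n(\bar Y-\mu_n)-Z_n\|^2\le n\|EY_{n1}-\mu_n\|^2+E\|Y_{n1}-j(X_{n1})\|^2\to0 .
\]
The last claim follows by integrating $dP_j$ along the segment from $\mu_n$ to $\bar Y$, both of which tend to $\mu$.
\end{proof}

\subsection{A one-sample test for the neighborhood of a compact set}

Fix $\delta>0$ and a nonempty compact set $M_0\subset\mathcal M$. For $m\in M_0$ and $y$ near $\mu$, set
\[
f_m(y)=\|P_j(y)-j(m)\|^2,\qquad g_m(y)=\nabla f_m(y)=2(d_yP_j)^*\{P_j(y)-j(m)\},
\]
and let $f=\min_{m\in M_0}f_m$. The neighborhood hypothesis is $H_0:f(\mu_n)\le\delta^2$. Following the intersection-union principle of Berger (1982) \cite{Ber}, we reject for large values of
\begin{equation}\label{Tn}
T_n=\inf_{m\in M_0}\frac{\sqrt n\{f_m(\bar Y)-\delta^2\}}{\hat\sigma(m)},\qquad
\hat\sigma(m)^2=\langle\hat\Sigma g_m(\bar Y),g_m(\bar Y)\rangle .
\end{equation}
A ratio with zero denominator is $+\infty$ if its numerator is positive and $-\infty$ otherwise. We put $T_n=-\infty$ if $d_{\bar Y}P_j$ does not exist, an event whose probability tends to zero. Write
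\[
g_m=g_m(\mu),\qquad \sigma(m)^2=\langle\Sigma g_m,g_m\rangle,\qquad M_*=\{m\in M_0:f_m(\mu)=f(\mu)\},
\]
and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:test}
Let $Q_n\to Q$, with $Q$ smoothly nonfocal. If $f(\mu)=\delta^2$, assume that $\sigma>0$ on $M_*$. For any proxies the following hold.
\begin{enumerate}
\item[(i)] If $f(\mu_n)\le\delta^2$ for all $n$, then $\limsup P(T_n>x)\le1-\Phi(x)$ for all $x$.
\item[(ii)] If $\sqrt n\{f(\mu_n)-\delta^2\}\to\infty$, then $T_n\to\infty$ in probability.
\item[(iii)] If $f(\mu)=\delta^2$ and $\sqrt n(\mu_n-\mu)\to\xi$, then
\[
T_n=\min_{m\in M_*}\frac{\langle g_m,Z_n+\xi\rangle}{\sigma(m)}+o_P(1)
\ \to_d\ \min_{m\in M_*}\frac{\langle g_m,\mathcal G+\xi\rangle}{\sigma(m)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $j(M_0)$ is bounded, $\sup_m\|g_m(y)-g_m\|\to0$ as $y\to\mu$. By Proposition \ref{p:clt}, uniformly in $m\in M_0$,
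\begin{equation}\label{expand}
\begin{split}
\sqrt n\{f_m(\bar Y)-\delta^2\}&=\sqrt n\{f_m(\mu_n)-\delta^2\}+\langle g_m,Z_n\rangle+o_P(1),\\
\hat\sigma(m)&=\sigma(m)+o_P(1).
\end{split}
\end{equation}
The functions $m\mapsto g_m$ and $\sigma$ are continuous and bounded. This proves (ii), and shows that $T_n\to-\infty$ in probability if $f(\mu)<\delta^2$.

For (i) it remains to consider $f(\mu)=\delta^2$. Choose $m_n$ with $f_{m_n}(\mu_n)\le\delta^2$. Every subsequence has a further subsequence along which $m_n\to m\in M_*$. Along it, \eqref{expand} gives $T_n\le\langle g_m,Z_n\rangle/\sigma(m)+o_P(1)$, and the right side tends to $N(0,1)$.

In (iii), the first line of \eqref{expand} becomes
\[
\sqrt n\{f_m(\mu)-\delta^2\}+\langle g_m,Z_n+\xi\rangle+o_P(1).
\]
Its first term is nonnegative and vanishes on $M_*$. The compact sets $M_\varepsilon=\{m\in M_0:f_m(\mu)\le\delta^2+\varepsilon\}$ decrease to $M_*$ as $\varepsilon\downarrow0$, so $\sigma$ is bounded away from zero on $M_\varepsilon$ for small $\varepsilon$. Outside $M_\varepsilon$ the ratios in \eqref{Tn} tend to infinity uniformly. With $R_n(m)=\langle g_m,Z_n+\xi\rangle/\sigma(m)$, we obtain
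\[
\min_{M_\varepsilon}R_n-o_P(1)\le T_n\le\min_{M_*}R_n+o_P(1).
\]
By continuity of $g_m/\sigma(m)$, the two minima differ by at most $c_\varepsilon\|Z_n+\xi\|$, where $c_\varepsilon\to0$ as $\varepsilon\downarrow0$. This proves (iii).
\end{proof}

\begin{remark}
Take $M_0=\{m_0\}$, $Q_n=Q$ and $Y_{ni}=j(X_{ni})$. Then \eqref{Tn} is the statistic of \cite{EPR}, and (iii) is their Theorem 2.2. For $\xi=0$ the limit remains $N(0,1)$ whenever $\mu_E$ has a unique nearest point in $M_0$. The leading term in (iii) does not involve the proxies, so all proxies give the local power of the complete data.
\end{remark}

\section{Construction of proxies from finitely many stopping times}

Let $\mathbb T=\mathbb R/\mathbb Z$ and fix an integer $s\ge1$. Let $\mathcal K\subset L^2(\mathbb T,\mathbb R^d)$ be a set of curves $\gamma$ such that $\gamma^{(s-1)}$ is Lipschitz and $\|\gamma^{(s)}\|_\infty\le K$. Suppose that each object $X\in\mathcal M$ is determined by a curve $\gamma\in\mathcal K$, so that $j(X)=F(\gamma)$ for a known map $F$. Norms of curves without a subscript are $L^2$ norms.

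\begin{definition}\label{d:an}
$F$ is \emph{analytic about} $\mathcal K$ if, for some $A\ge1$, it is defined and infinitely differentiable on the open $1/A$-neighborhood of $\mathcal K$ in $L^2$, and its differentials there satisfy $\|d_x^rF\|\le A^{r+1}r!$ as $r$-linear maps, for all $r\ge0$.
\end{definition}

\begin{example}\label{ex}
By Cauchy's estimates and a finite covering, this holds if $\mathcal K$ is compact and $F$ is real analytic on an open set containing it. Examples are the map $\gamma\mapsto\gamma/\|\gamma\|$ to the Hilbert sphere, away from $0$, and the map sending a curve with linearly independent coordinates to the orthogonal projection on their span.
\end{example}

For $\ell\ge0$ let $I_\ell(t)$ be the dyadic subinterval of $[0,1)$ of length $2^{-\ell}$ that contains $t$. Let $\pi_\ell$ replace a function by its averages over these intervals. If $I$ and $I'$ are the two halves of a dyadic interval of length $2^{1-\ell}$, then
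\begin{equation}\label{haar}
(\pi_\ell-\pi_{\ell-1})x=2^{\ell-1}\Big(\int_Ix-\int_{I'}x\Big)\quad\text{on }I .
\end{equation}
In the next proposition $\gamma$ is fixed, and expectations refer to the random choice of stopping times. Constants depend only on $s$, $K$ and $A$.

\begin{proposition}\label{p:gen}
Let $F$ be analytic about $\mathcal K$. For all large $b$ and all $q\ge1$, there is a random vector $Y$, computed from at most $b+q$ values of $\gamma$, such that for every $\gamma\in\mathcal K$
\[
\|Y-F(\gamma)\|\le\frac{C}{\sqrt{\log b}},\qquad
\|EY-F(\gamma)\|\le A\Big(\frac{C\sqrt{\log b}}{b^s}\Big)^q .
\]
The stopping times do not depend on $\gamma$, and their expected number is at most $b+3$. The choice $q=\infty$ is allowed and gives $EY=F(\gamma)$.
\end{proposition}

\begin{proof}
First evaluate $\gamma$ on the grid $\{l/b\}$. On $[l/b,(l+1)/b]$ let $\gamma_b$ be the polynomial of degree at most $s$ that interpolates $\gamma$ at $l/b,\dots,(l+s)/b$. For $s=1$ this is the inscribed polygon. The residual $\rho=\gamma-\gamma_b$ is Lipschitz. Subtracting the Taylor polynomial of $\gamma$ of degree $s-1$ at $l/b$ and rescaling the cell gives
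\[
\|\rho\|_\infty\le Cb^{-s},\qquad \|\rho'\|_\infty\le Cb^{1-s}.
\]
Choose $L$ with $b^{s+1}/\log b\le2^L<2b^{s+1}/\log b$, and split $\rho=\rho_1+\rho_2$ with $\rho_1=\pi_L\rho$. Then
\begin{equation}\label{sizes}
\|\rho_1\|\le Cb^{-s},\qquad \|\rho_2\|\le2^{-L}\|\rho'\|_\infty\le Cb^{-2s}\log b .
\end{equation}
We shall estimate $\rho_1$ from one further value of $\gamma$ and $\rho_2$ from two. By \eqref{sizes}, each value then gains a factor of about $b^{-s}$.

For $t$ uniform on $[0,1)$, put
\[
U=2^L\rho(t)\,1_{I_L(t)} .
\]
Then $EU=\rho_1$ and $\|U\|\le2^{L/2}\|\rho\|_\infty$. Next draw an integer $i\ge1$ with probability $p_i=(\sqrt2-1)2^{-i/2}$, and set $\ell=L+i$. Draw a new uniform $t$, let $t'$ be $t$ with its $\ell$th binary digit changed, and put
\[
V=p_i^{-1}2^{\ell-1}\{\rho(t)-\rho(t')\}\,1_{I_\ell(t)} .
\]
Since $|t-t'|=2^{-\ell}$, we have $\|V\|\le2^{1-L/2}\|\rho'\|_\infty$. By \eqref{haar},
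\[
EV=\sum_{\ell>L}(\pi_\ell-\pi_{\ell-1})\rho=\rho_2 .
\]
As $s\ge1$, both $\|U\|$ and $\|V\|$ are at most $\varepsilon=C/\sqrt{\log b}$.

Now draw independent integers $a,c\ge0$, each taking the value $i$ with probability $2^{-i-1}$. If $1\le a+2c\le q$, draw independent copies $U_1,\dots,U_a$ of $U$ and $V_1,\dots,V_c$ of $V$, and set
\begin{equation}\label{Y}
Y=F(\gamma_b)+\frac{2^{a+c+2}}{a!\,c!}\,d^{a+c}_{\gamma_b}F(U_1,\dots,U_a,V_1,\dots,V_c).
\end{equation}
Otherwise set $Y=F(\gamma_b)$. At most $b+\min(q,a+2c)$ values are used, and $E(a+2c)=3$.

For large $b$ the segment from $\gamma_b$ to $\gamma$ lies in the neighborhood of Definition \ref{d:an}, and $4A\varepsilon\le1$. The second term of \eqref{Y} then has norm at most $4A(4A\varepsilon)^{a+c}\le16A^2\varepsilon$. Also $\|F(\gamma_b)-F(\gamma)\|\le A^2\|\rho\|$. This proves the first bound.

The Taylor remainder of order $r$ is at most $A^{r+1}\|\rho\|^r$, which tends to zero for large $b$. Hence
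\[
F(\gamma)=\sum_{a,c\ge0}\frac1{a!\,c!}\,d^{a+c}_{\gamma_b}F(\rho_1,\dots,\rho_1,\rho_2,\dots,\rho_2),
\]
with $a$ entries $\rho_1$ and $c$ entries $\rho_2$. By \eqref{sizes}, $2A\|\rho_1\|\le\theta$ and $2A\|\rho_2\|\le\theta^2$ for $\theta=Cb^{-s}\sqrt{\log b}$. The term with index $(a,c)$ therefore has norm at most $A\theta^{a+2c}$, and the double series converges absolutely. By independence and multilinearity, $EY$ is exactly the sum of the terms with $a+2c\le q$. For $\theta\le1/4$ the other terms contribute at most $A\sum_{r>q}(r+1)\theta^r\le A(2\theta)^q$.
\end{proof}

We can now state the main result. The construction is applied to each curve of the sample, with independent stopping times.

\begin{theorem}\label{t:main}
Let $F$ be analytic about $\mathcal K$, and let $j(X_{ni})=F(\gamma_{ni})$ for i.i.d. curves $\gamma_{n1},\dots,\gamma_{nn}\in\mathcal K$. If $\liminf k/k_n^*>1$, then proxies can be computed from at most $k$ values of each curve. Under the hypotheses of Proposition \ref{p:clt} and Theorem \ref{t:test}, all their conclusions thus hold for statistics based on these values. In particular, $P_j(\bar Y)$ differs from its complete data version by $o_P(n^{-1/2})$, and in case (iii) $T_n$ differs from its complete data version by $o_P(1)$.
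\end{theorem}

\begin{proof}
Take $b=\lceil k/\log k\rceil$ and $q=k-b$ in Proposition \ref{p:gen}. The first bound tends to zero, and the second equals $\exp\{-(1+o(1))sk\log k\}$. Since $sk_n^*\log k_n^*\sim\frac12\log n$, this is $o(n^{-1/2})$. Both bounds are uniform on $\mathcal K$, so Definition \ref{d:proxy} is satisfied.
\end{proof}

\begin{remark}\label{r:avg}
The threshold concerns the largest number of values taken from a curve. If only the expected number is restricted, we may take $q=\infty$ and let $b\to\infty$ arbitrarily slowly, and the same conclusions hold.
\end{remark}

\section{The Neighborhood Test for Mean Shapes of Contours}

\subsection{The shape space}

As in \cite{EPR}, a \emph{regular contour} is a simple closed piecewise differentiable plane curve with a unique point farthest from its center of mass. It is parametrized on $\mathbb T$, counterclockwise and at constant speed, starting from that point. Let $\mathbf H$ be the space of functions in $L^2(\mathbb T,\mathbb C)$ with integral zero, and write $\gamma^\circ=\gamma-\int\gamma$. The shape of $\gamma$ is the point $[\gamma^\circ]$ of the complex projective space $P(\mathbf H)$. The Veronese-Whitney embedding, into the real Hilbert space $\mathbb H$ of self-adjoint Hilbert-Schmidt operators on $\mathbf H$, gives
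\[
F(\gamma)=j([\gamma^\circ])=\frac{\gamma^\circ\otimes\gamma^\circ}{\|\gamma^\circ\|^2},
\qquad\text{where }(u\otimes v)x=\langle x,v\rangle u .
\]

For a unit vector $u$ we have $\|y-u\otimes u\|^2=\|y\|^2+1-2\langle yu,u\rangle$. So if the largest eigenvalue $\lambda_1$ of $y$ is positive and simple, with unit eigenvector $e$, then $P_j(y)=e\otimes e$. This spectral projection is analytic near such a $y$, and
\[
d_yP_j(x)=Rx(e\otimes e)+(e\otimes e)xR ,
\]
where $R=(\lambda_1-y)^{-1}$ on $e^\perp$ and $Re=0$ (Kato \cite{Kato}). Thus $Q$ is smoothly nonfocal whenever the largest eigenvalue of $\mu$ is simple, which is the nonfocality condition of \cite{EPR}. If a shape $m$ is represented by a unit vector, also written $m$, then
\begin{equation}\label{grad}
g_m(y)=-2(w\otimes e+e\otimes w),\qquad w=\langle e,m\rangle Rm .
\end{equation}

\begin{definition}
$\mathcal C_s(K)$ is the set of nonconstant closed plane curves with $\gamma^{(s-1)}$ Lipschitz and $\|\gamma^{(s)}\|_\infty\le K\|\gamma^\circ\|$.
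\end{definition}

A regular contour belongs to $\mathcal C_1(K)$ exactly when its length is at most $K\|\gamma^\circ\|$. Call $\gamma$ \emph{normalized} if $\int\gamma=0$ and $\|\gamma\|=1$. A periodic function with integral zero is bounded by the supremum norm of its derivative. Hence a normalized curve in $\mathcal C_s(K)$ has all derivatives of order $0,\dots,s$ bounded by $K$, and these curves form a compact set. The rational map $F$ is analytic about this set, by Example \ref{ex}.

Under a similarity $\gamma\mapsto\alpha\gamma+\beta$, the interpolant $\gamma_b$ undergoes the same similarity, while $U$ and $V$ are multiplied by $\alpha$. Since $F$ is invariant, so is \eqref{Y}. Theorem \ref{t:main} therefore applies to all of $\mathcal C_s(K)$, without knowledge of the position or size of the contours.

\subsection{Uniformly distributed stopping times}

The design in Section 3 contains pairs of very close stopping times. For shapes we can use independent uniform times instead, and obtain a smaller bias. The factorial in the bound comes from the following lemma.

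\begin{lemma}\label{l:pack}
Let $t_1,t_2,\dots$ be distinct points of $\mathbb T$. For $i>s$, let $d_i$ be the distance from $t_i$ to its $s$th nearest neighbor among $t_1,\dots,t_{i-1}$. The product of any $r$ of the $d_i$ is at most $s^r/r!$.
\end{lemma}

\begin{proof}
An open arc of length $x\le1/2$ contains at most $s$ points $t_i$ with $d_i\ge x$. Otherwise the last of $s+1$ such points would have $s$ predecessors at distance less than $x$. Averaging over the position of the arc shows that at most $s/x$ indices satisfy $d_i\ge x$. So the $l$th largest of the $d_i$ is at most $s/l$.
\end{proof}

\begin{theorem}\label{t:unif}
Let $t_1,\dots,t_k$ be independent and uniform on $\mathbb T$. For large $k$ there is a similarity invariant function $Y$ of the pairs $(t_i,\gamma(t_i))$ such that, uniformly in $\gamma\in\mathcal C_s(K)$,
\[
\|EY-F(\gamma)\|\le\frac{C^k}{(k!)^s},\qquad E\|Y-F(\gamma)\|^2\to0\quad(k\to\infty),
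\]
where $C$ depends only on $s$ and $K$. With new stopping times for each contour, these vectors are proxies whenever $C^k/(k!)^s=o(n^{-1/2})$, and in particular when $\liminf k/k_n^*>1$.
\end{theorem}

\begin{proof}
Put $b=\lfloor k^{1/3}\rfloor$, $p=b^2$ and $r=k-3p$. We estimate $\|\gamma^\circ\|^{-2}$ from the first $p+r$ times, and $\gamma^\circ$ from each of the two remaining blocks of $p$ times.

Let $\Psi(t)=v(t)v(t)^*$, where $v=(1,\gamma)^T$. The $(2,2)$ entry of $(\int\Psi)^{-1}$ is $\|\gamma^\circ\|^{-2}$. Let $\Psi_i(t)$ be the value at $t$ of the polynomial of degree less than $s$ that interpolates $\Psi$ at the $s$ points nearest to $t$ among $t_1,\dots,t_{p+i}$, lifted to $[t-\frac12,t+\frac12]$. Define the $2\times2$ matrices
\begin{gather*}
G_i=\int\Psi_i,\qquad D_{i+1}=(\Psi_i-\Psi)(t_{p+i+1}),\\
\Pi_0=I,\qquad \Pi_{i+1}=\Pi_iG_i^{-1}D_{i+1},\qquad \Theta=\sum_{i=0}^{r-1}\Pi_iG_i^{-1}.
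\end{gather*}
Let $\Omega$ be the event that each arc $[l/b,(l+1)/b)$ contains at least $s$ of $t_1,\dots,t_p$. A Chernoff bound gives $P(\Omega^c)\le be^{s-b/2}\to0$. Set $W=1_\Omega\operatorname{Re}\Theta_{22}/P(\Omega)$, with $W=0$ if some $G_i$ is singular.

For $t\ne t'$ let $\ell$ be the first level with $I_\ell(t)\ne I_\ell(t')$. Put $L=\lceil k^{5/4}\rceil$ and
\[
H(t,t')=1_{\{\ell\le L\}}\,4^{\ell-1}\{\gamma(t)-\gamma(t')\}\{1_{I_\ell(t)}-1_{I_\ell(t')}\}\in\mathbf H .
\]
Let $H_1$ and $H_2$ be the averages of $H$ over all pairs within the two remaining blocks. Our vector is
\[
Y=\tfrac12W(H_1\otimes H_2+H_2\otimes H_1).
\]

Under $\gamma\mapsto\alpha\gamma+\beta$, the vectors $H_1,H_2$ are multiplied by $\alpha$. The matrix $\Psi$ becomes $B\Psi B^*$ with $B=\left(\begin{smallmatrix}1&0\\ \beta&\alpha\end{smallmatrix}\right)$, so $\Theta$ becomes $(B^*)^{-1}\Theta B^{-1}$ and $W$ is divided by $|\alpha|^2$. Thus $Y$ is invariant, and we may assume that $\gamma$ is normalized. Then $\int\Psi=I$, and $\|\Psi^{(s)}\|_\infty\le\Lambda$ for a constant $\Lambda$ depending on $s$ and $K$.

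By the remainder formula for interpolation, $\|\Psi_i(t)-\Psi(t)\|$ is at most $\Lambda$ times the $s$th power of the distance from $t$ to the farthest node used. On $\Omega$ it follows that $\|G_i-I\|$ and $\|D_i\|$ are at most $\Lambda b^{-s}$. For large $k$ we therefore have $\|G_i^{-1}\|\le2$ and $\|\Theta-I\|=O(b^{-s})$ on $\Omega$. Hence $E|W-1|^2\to0$.

Since $E(D_{i+1}\mid t_1,\dots,t_{p+i})=G_i-I$, on $\Omega$ we have
\[
E(\Pi_{i+1}\mid t_1,\dots,t_{p+i})=\Pi_i-\Pi_iG_i^{-1}.
\]
Summing over $i<r$ gives $E(\Theta\mid\Omega)=I-E(\Pi_r\mid\Omega)$. Moreover $\|D_i\|\le\Lambda d_{p+i}^s$, so Lemma \ref{l:pack} yields
\[
|EW-1|\le(2\Lambda)^r\Big(\frac{s^r}{r!}\Big)^s\le\frac{C^k}{(k!)^s}.
\]
The last step uses $k!/r!\le k^{3p}=e^{o(k)}$.

Given $t$, the level of a uniform $t'$ equals $\ell$ with probability $2^{-\ell}$, and $t'$ is then uniform on the other half of $I_{\ell-1}(t)$. By \eqref{haar}, $EH=\pi_L\gamma$, which is within $K2^{-L}$ of $\gamma$. Also $\|H\|\le K2^{\ell/2}$, so $E\|H\|^2\le K^2L$ and $\|E(H\mid t)\|\le3K$. Terms with disjoint pairs are independent, and expanding the square gives the usual bound for a $U$-statistic,
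\[
E\|H_1-\pi_L\gamma\|^2\le\frac{36K^2}{p}+\frac{2K^2L}{p(p-1)}\to0 .
\]
Finally, $W$, $H_1$ and $H_2$ are independent. Thus $Y\to\gamma\otimes\gamma$ in mean square and $EY=(EW)\,\pi_L\gamma\otimes\pi_L\gamma$. The bound on the bias follows because $2^{-L}\le(k!)^{-s}$ for large $k$. The last assertion follows from Stirling's formula.
\end{proof}

\section{Lower Bounds for the Number of Stopping Times}

A \emph{procedure with $k$ stopping times} evaluates each contour of the sample at no more than $k$ times. The times may be random and may depend on all values already seen, on any contour. Distributions in this section are distributions of contours in the plane, and the notions of Section 2 refer to the induced distributions of shapes.

\subsection{A family of regular contours}

Fix a $C^\infty$ simple closed curve $\zeta$, symmetric about the real axis, that passes through $1$ and otherwise lies in the open unit disk. Choose it with a horizontal top edge at height $h_0>0$, and with enough of its length on the left that $\int\zeta<0$. Parametrize it counterclockwise at constant speed $v$, with $\zeta(0)=1$. Then $\zeta(-t)=\overline{\zeta(t)}$. Let $I$ and $\tilde I$ be disjoint closed intervals in $(0,\frac12)$ on which $\zeta'=-v$ and $\operatorname{Im}\zeta=h_0$.

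Let $\vartheta$ be a smooth real function, supported in $I$ or in $\tilde I$, with $\int\sin\vartheta=0$. Define
\[
\zeta_\vartheta(t)=\zeta(t)+v\int_0^t(1-e^{-i\vartheta})\quad(0\le t\le\tfrac12),
\qquad \zeta_\vartheta(-t)=\overline{\zeta_\vartheta(t)} .
\]
The added term is zero near $0$ and a real constant near $\frac12$. So $\zeta_\vartheta$ is smooth and closed, and it has speed $v$.

If $\|\vartheta\|_\infty$ is small, $\zeta_\vartheta$ is close to $\zeta$ in $C^1$. It is then simple and counterclockwise, it lies in the closed unit disk, and its center of mass is a negative real number. The point of the disk farthest from such a number is $1$. Hence $\zeta_\vartheta$ is a regular contour with the prescribed parametrization.

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\psi(1-x)=-\psi(x)$ and $0\le\psi\le1$ on $(0,\frac12)$. Divide $I$ into $N$ equal cells, and let $\psi_l$ be $\psi$ transported affinely to the $l$th cell. For $\epsilon\in\{-1,1\}^N$ and a small $\eta>0$, put
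\[
\gamma_\epsilon=\zeta_\vartheta,\qquad \vartheta=\eta N^{1-s}\sum_l\epsilon_l\psi_l,\qquad S=\sum_l\epsilon_l .
\]
The derivatives of $\vartheta$ up to order $s-1$ are bounded uniformly in $N$ and $\epsilon$. So all these contours lie in one class $\mathcal C_s(K)$.

The function $B_l(t)=v\int_0^t\sin(\eta N^{1-s}\psi_l)$ is nonnegative and supported in the $l$th cell. It satisfies $\|B_l\|_\infty=O(\eta N^{-s})$ and
\[
\omega:=2\int B_l\asymp\eta N^{-s-1}.
\]
The cosine is even, so $\gamma_\epsilon$ is the sum of a curve that does not depend on $\epsilon$ and of $\sum_l\epsilon_l\beta_l$, where $\beta_l(t)=i\{B_l(t)-B_l(-t)\}$. In particular, \emph{the value $\gamma_\epsilon(t)$ depends on at most one sign, whose index is determined by $t$}.

Write $z=\zeta^\circ$ and
\[
\gamma_\epsilon^\circ=z_N+\sum_l\epsilon_l\beta_l,\qquad a_N=\|z_N\|^2+\sum_l\|\beta_l\|^2 .
\]
Then $\|z_N-z\|$ and $|a_N-\|z\|^2|$ are $O(\eta)$, uniformly in $N$.

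Let $\mathcal S$ be the real vector space of those $y\in\mathbf H$ that satisfy $y(-t)=\overline{y(t)}$ and have a constant imaginary part $h(y)$ on $I$. Inner products in $\mathcal S$ are real. It contains $z$ and $z_N$, with $h(z)=h(z_N)=h_0$. For $y\in\mathcal S$ we have $\langle y,\beta_l\rangle=\omega h(y)$. Therefore $\|\gamma_\epsilon^\circ\|^2=a_N+2h_0\omega S$, and for $e,w\in\mathcal S$
\begin{equation}\label{phi}
\begin{gathered}
\langle-2(w\otimes e+e\otimes w),F(\gamma_\epsilon)\rangle=-4\phi_{e,w}(\omega S),\\
\phi_{e,w}(x)=\frac{\{\langle e,z_N\rangle+h(e)x\}\{\langle w,z_N\rangle+h(w)x\}}{a_N+2h_0x}.
\end{gathered}
\end{equation}

We need one more contour. Apply the same construction to $\tilde I$, with one cell and a small fixed amplitude, to obtain $\tilde\zeta$. Enlarge $K$ if necessary, so that $\zeta,\tilde\zeta\in\mathcal C_s(K)$. Then $\tilde z=\tilde\zeta^\circ$ lies in $\mathcal S$, with $h(\tilde z)=h_0$ and $\langle\tilde z,z\rangle>0$. The two choices of sign give different values of $\langle\tilde z,z\rangle$, so we may assume that $\langle\tilde z,z\rangle\ne\|z\|^2$. The functional
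\[
h_1(y)=h(y)-h_0\langle y,z\rangle/\|z\|^2
\]
then vanishes at $z$ but not at $\tilde z$, so these vectors span a real plane $\mathcal V$.

Let $Q(\lambda)$ give mass $\lambda$ to $\zeta$ and mass $1-\lambda$ to $\tilde\zeta$, and let $\mu(\lambda)$ be the mean of $F$ under it. Take $M_0=\{m_0\}$ with $m_0=[z]$.

\begin{lemma}\label{l:base}
One can fix $\lambda_0\in(0,1)$ and $\eta>0$ so that the following hold for $Q=Q(\lambda_0)$ and $\mu=\mu(\lambda_0)$.
\begin{enumerate}
\item[(a)] $Q$ is smoothly nonfocal, $\delta^2:=f(\mu)>0$, $\sigma(m_0)>0$, and $f(\mu(\lambda))$ has a nonzero derivative at $\lambda_0$.
\item[(b)] The vectors $e,w$ in formula \eqref{grad} for $g=g_{m_0}(\mu)$ can be taken in $\mathcal S$. Both $\phi_{e,w}'(0)$ and the value of the numerator of $\phi_{e,w}$ at $x=-a_N/(2h_0)$ are bounded away from zero, uniformly in $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
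The two eigenvalues of $\mu(\lambda)$ on $\mathcal V$ have sum $1$. Their product is less than $1/4$, because $\langle\tilde z,z\rangle\ne0$, so they are distinct. As $\lambda$ runs over $[0,1]$, the leading eigenline moves continuously from that of $\tilde z$ to that of $z$. Its angle $\theta$ with $z$ thus takes infinitely many values, and we may exclude finitely many.

Exclude $\sin2\theta=0$. Then $f(\mu)=2\sin^2\theta>0$, and $w$ is a nonzero vector of $\mathcal V$ orthogonal to $e$. Hence $\langle g,\mu\rangle=0$ and $\langle g,F(\zeta)\rangle\ne0$. It follows that $\langle g,F(\zeta)\rangle\ne\langle g,F(\tilde\zeta)\rangle$, which proves (a).

For (b), first replace $z_N$ by $z$ and $a_N$ by $\|z\|^2$. Then
\[
\|z\|^2\phi'_{e,w}(0)=\langle e,z\rangle h_1(w)+\langle w,z\rangle h_1(e),
\]
which is a nonzero multiple of $\cos2\theta$. The value of the numerator is $h_2(e)h_2(w)$, where $h_2(y)=\langle y,z\rangle-\|z\|^2h(y)/(2h_0)$. This functional is nonzero on $\mathcal V$, since $h_2(z)=\|z\|^2/2$. Both quantities are therefore nonzero after finitely many more angles are excluded. Restoring $z_N$ and $a_N$ changes them by $O(\eta)$.
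\end{proof}

For the rest of this section $K$, $Q$, $m_0$ and $\delta$ are fixed as above. They depend only on $s$.

\subsection{Arbitrary stopping times}

\begin{theorem}\label{t:low}
There is $c>0$ with the following property. For all large $N$ there are distributions $Q_N^0$ and $Q_N^1$ of regular contours in $\mathcal C_s(K)$, both tending to $Q$ as $N\to\infty$, whose means satisfy
\[
f(\mu_N^0)=\delta^2,\qquad f(\mu_N^1)\ge\delta^2+\frac{c^N}{(N!)^s}.
\]
For every sample size, the output of any procedure with fewer than $N$ stopping times has the same distribution under $Q_N^0$ as under $Q_N^1$.

Consequently, if $\limsup k/k_n^*<1$, no test with $k$ stopping times has both an asymptotic level $\alpha<1$ along the sequences of Theorem \ref{t:test}(i) and power tending to one along those of Theorem \ref{t:test}(ii).
\end{theorem}

\begin{proof}
Let $\epsilon$ be uniform on $\{-1,1\}^N$, and put $\chi=\prod_l\epsilon_l$. Let $P^\pm$ be the distribution of $\gamma_\epsilon$ given $\chi=\pm1$, and let $\nu^\pm$ be the mean of $F$ under it. Given either value of $\chi$, any $N-1$ of the signs are independent and uniform. So the values of the contour at any $N-1$ times have the same joint distribution under $P^+$ and $P^-$.

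Put $\Delta=\nu^+-\nu^-=2E\{\chi F(\gamma_\epsilon)\}$. The vector $Y$ of Theorem \ref{t:unif} with $k=N-1$ has the same mean under $P^+$ and $P^-$. Hence
\begin{equation}\label{Dup}
\|\Delta\|\le C_1^N/(N!)^s .
\end{equation}

By polynomial division and Lemma \ref{l:base}(b), $\phi_{e,w}(x)$ is an affine function plus $\kappa_N/(a_N+2h_0x)$, with $|\kappa_N|$ bounded away from zero. For $N\ge2$ we have $E\chi=E(\chi S)=0$, so the affine part does not contribute to $\langle g,\Delta\rangle$. The number $a_N+2h_0\omega S$ is a positive squared norm. Writing its reciprocal as a Laplace integral gives
\[
\Big|E\frac{\chi}{a_N+2h_0\omega S}\Big|
=\int_0^\infty e^{-a_Nx}\sinh^N(2h_0\omega x)\,dx
\ge\frac{N!\,(2h_0\omega)^N}{a_N^{N+1}} .
\]
Now $\omega\asymp N^{-s-1}$ and $N^N\le\exp(N)N!$. By \eqref{phi},
\begin{equation}\label{Dlow}
|\langle g,\Delta\rangle|\ge c_1^N/(N!)^s
\end{equation}
for some $0<c_1\le C_1$.

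Set $\tau=(c_1/(2C_1))^N$, and consider the mixtures $(1-\tau)Q(\lambda)+\tau P^\pm$, with means $\mu^\pm(\lambda)$. Near $\lambda_0$ the function $\min_\pm f(\mu^\pm(\lambda))$ is continuous and within $O(\tau)$ of $f(\mu(\lambda))$. By Lemma \ref{l:base}(a) it equals $\delta^2$ at some $\lambda=\lambda_0+O(\tau)$. For this $\lambda$, let $Q_N^0$ be the mixture attaining the minimum and $Q_N^1$ the other one. Both tend to $Q$ in total variation.

On the segment between their means the gradient of $f$ is $g+O(\tau)$. By \eqref{Dup} and \eqref{Dlow}, $\tau\|\Delta\|\le2^{-N}|\langle g,\Delta\rangle|$. For large $N$ we thus have
\[
f(\mu_N^1)-\delta^2\ge\tau\{|\langle g,\Delta\rangle|-O(\tau)\|\Delta\|\}
\ge\tfrac12\tau|\langle g,\Delta\rangle|\ge\frac{c^N}{(N!)^s}.
\]

Now condition on the auxiliary randomness of a procedure with fewer than $N$ stopping times. The mixtures have finite support, so there are finitely many possible records of times and values. A given record occurs exactly when each contour takes the recorded values at its recorded times. Its probability is a product of $n$ factors, each involving at most $N-1$ times, and so it is the same under both mixtures.

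For the last assertion, choose $a$ with $\limsup k/k_n^*<a<1$ and put $N=\lceil ak_n^*\rceil$. Then $N>k$ for large $n$, and $c^N/(N!)^s=n^{-a/2+o(1)}$. So $Q_N^0$ falls under (i) and $Q_N^1$ under (ii), and the test rejects with the same probability under both.
\end{proof}

\subsection{Stopping times shared by all contours}

The first scheme in Section 6.2 of \cite{EPR} draws one set of stopping times and uses it for the whole sample. Such a design needs a power of $n$, whichever statistic is used.

\begin{theorem}\label{t:shared}
Suppose that all contours are evaluated at the same $k$ times, which are chosen independently of the contours, possibly at random. If $k=o(n^{1/(2s+1)})$, then no test has both of the properties in the last assertion of Theorem \ref{t:low}.
\end{theorem}

\begin{proof}
Choose an even $N$ and a number $\tau$ such that
\[
N/k\to\infty,\qquad \tau\to0,\qquad \sqrt n\,\tau N^{-s-1/2}\to\infty .
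\]
By Lemma \ref{l:base}(a) there is $\lambda=\lambda_0+O(\tau)$ such that $\nu=(1-\tau)\mu(\lambda)+\tau z_N\otimes z_N/a_N$ satisfies $f(\nu)=\delta^2$. In an orthonormal basis of the real span of $z,\tilde z,z_N$, both $\nu$ and $z$ have real coordinates. So the vectors $e_n,w_n$ of \eqref{grad} at $y=\nu$ can be taken in $\mathcal S$, with $e_n\to e$ and $w_n\to w$.

For $\epsilon$ with $|S|=2\lfloor\sqrt N\rfloor$, let $Q_\epsilon$ be $(1-\tau)Q(\lambda)$ plus a mass $\tau$ at $\gamma_\epsilon$. These distributions tend to $Q$, and their means are $\mu_\epsilon=\nu+O(\tau N^{-s})$. Since $\omega|S|\asymp N^{-s-1/2}$, Taylor's formula and \eqref{phi} give, uniformly in $\epsilon$,
\begin{align*}
f(\mu_\epsilon)-\delta^2&=-4\tau\{\phi_{e_n,w_n}(\omega S)-\phi_{e_n,w_n}(0)\}+O(\tau^2N^{-2s})\\
&=-4\tau\omega S\{\phi'_{e,w}(0)+o(1)\}.
\end{align*}
By Lemma \ref{l:base}(b), for large $n$ one sign of $S$ gives null distributions, and the other gives alternatives as in Theorem \ref{t:test}(ii).

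Draw $\epsilon$ uniformly given $S$. Given the stopping times, the distribution of the data depends on $\epsilon$ only through at most $k$ specified signs. Reveal them in turn, and let $S_i$ be the sum of the first $i$. The next sign has conditional mean $(S-S_i)/(N-i)$, and $E(S-S_i)^2\le S^2+i\le5N$. A sign with mean $x$ has Kullback-Leibler divergence at most $x^2$ from a uniform sign. By the chain rule and Pinsker's inequality, the specified signs are within $O(\sqrt{k/N})$ of uniform in total variation, for either sign of $S$.

The average rejection probabilities over the two families therefore differ by $o(1)$. So some alternative is rejected with probability at most that of some null distribution, plus $o(1)$.
\end{proof}

\section{Discussion}

We have shown that the neighborhood test on a Hilbert manifold extends to compact null sets, and that it keeps the local power of the complete data when slightly more than $k_n^*$ values of each curve are available. Theorem \ref{t:low} shows that the constant in \eqref{kstar} is exact for similarity shapes of contours, so it cannot be lowered for analytic embeddings in general. Particular embeddings may need fewer points. For contours with corners, where $s=1$, shared stopping times require at least order $n^{1/3}$ points, while separately drawn times require about $\log n/(2\log\log n)$.

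The results assume that the parametrization of each curve is given, that a valid order of smoothness $s$ is known, and that values are exact. Our constructions use differences of nearby values, and the proofs do not cover measurement error or rounding to pixels. The constants have not been optimized, so \eqref{kstar} describes a rate of growth and is not a recommendation for small samples. The threshold under measurement error, and its analogue for surfaces, are natural next questions.

\end{document}
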